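# Covert Communication Over Additive-Noise Channels With Infinite Varentropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouette, Luzzi, and Wang bounded the square-root constant of a memoryless additive-noise channel in terms of the varentropy of the noise, under integrability conditions on its density. We drop those conditions and keep their model: the receiver and the eavesdropper see the same output, the key is finite, and the Kullback–Leibler divergence from pure noise is at most $\Delta$. Let $V(m)$ be the variance of the noise log-density clipped at $\pm m$. For every noise density, sending $m$ nats takes $\Omega(m^2/V(m))$ channel uses, and the varentropy bound remains valid. This order is attained for every Gaussian scale mixture that admits a nonzero covert codeword. Consequently, a Gaussian scale mixture obeys the square-root law if and only if its varentropy is finite.

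When the varentropy of such a mixture is infinite because of large noise values alone, we show in two cases that the least blocklength at vanishing error is asymptotically $m^2/(2\Delta V(m))$. This holds for every $\Delta$ if $V$ is slowly varying, and as $\Delta\downarrow0$ if the logarithm of the scale has a regularly varying tail of index in $(-2,0)$. One smooth unimodal density has a positive covert capacity, asymptotic to $4\Delta$ nats per channel use as $\Delta\downarrow0$. A further family of densities shows that every positive growth exponent occurs.

## I. Introduction

A covert code must deliver a message while leaving an eavesdropper unsure whether anything was sent. Over Gaussian noise, $n$ channel uses can carry on the order of $\sqrt n$ covert nats and no more [1]. The same *square-root law* governs binary symmetric channels [2] and most discrete memoryless channels. Its constant is known for discrete and Gaussian channels [3]–[5] and for noncoherent Rayleigh fading [6].

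The familiar exceptions give the transmitter an advantage. The eavesdropper may be unsure of the noise level [7], [8], or the receiver may be able to observe something that the eavesdropper cannot [4], [9]. A mixture of nonzero inputs may imitate silence exactly [3], or time may be continuous with unlimited bandwidth [10].

None of these advantages is present in the model of Bouette, Luzzi, and Wang [11], [12]. The noise $Z$ is additive, independent and identically distributed (i.i.d.), and has a known density $p$. Both observers see the same output. Under three integrability conditions on $p$, it is shown in [12] that the square-root constant satisfies

$$L\le\sqrt{2\operatorname{Var}[\ln p(Z)]},\tag{1}$$

with equality under further assumptions. The variance in (1) is called the *varentropy*. One of the three conditions is an exponential moment of $-\ln p(Z)$, which is much more than (1) needs in order to make sense.

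We ask how far (1) extends and what replaces it when the varentropy is infinite. The answer involves the variance $V(m)$ of $\ln p(Z)$ clipped at the message length $m$.

- For every density, $m$ nats require $\Omega(m^2/V(m))$ channel uses, and (1) holds with no integrability condition (Theorem 1).
- Let $Z=e^TG$, with $G$ standard Gaussian and $T$ an arbitrary independent real random variable. Either no nonzero codeword can be used, or $\Theta(m^2/V(m))$ channel uses are necessary and sufficient. In this class, $0<L<\infty$ if and only if the varentropy is finite (Theorem 2).
- Suppose that only the upper tail of $T$ has an infinite second moment. Then the least blocklength at vanishing error is asymptotically $m^2/(2\Delta V(m))$, for every covertness level $\Delta$ if $V$ is slowly varying, and as $\Delta\downarrow0$ if that tail is regularly varying with index in $(-2,0)$ (Theorem 3).

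Thus the square-root law can fail within the model of [12]. We obtain message lengths of order $\sqrt{n\ln n}$ and $n^\beta$ for every $\beta>1/2$, including a positive rate. In the other direction, for each $\beta\in(0,1/2)$ we give an everywhere positive density that meets the integrability conditions of [12] and has message length $n^{\beta+o(1)}$ (Proposition 1).

The converse in [12] uses Fano's inequality and entropy maximization. That route can give an infinite bound even when the varentropy is finite (Remark 2). We instead combine an information-spectrum converse [14] with the Donsker–Varadhan inequality, which is also applied to a covert converse in [6]. Our codes use pulses that resemble noise samples of an unusual scale. Their analysis borrows a variance identity from [17], the random pulse positions of [5], [18], and a fractional form of the perfect packing theorem of [19].

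Section II fixes the model, and Section III proves the general lower bound. Section IV shows that its order is tight for Gaussian scale mixtures, and Section V finds exact constants. Section VI contains the examples, and Section VII concludes.

## II. Problem Setup

Information is measured in nats. We write $x^-=\max\{-x,0\}$, $[x]_m=\max\{-m,\min\{x,m\}\}$, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The density of $\mathcal N(0,v)$ is $\phi_v$. An eventually positive function $F$ is *regularly varying with index* $b$ if $F(xm)/F(m)\to x^b$ for all $x>0$, and *slowly varying* if $b=0$. Unless stated otherwise, limits are taken as $m\to\infty$.

As in [12], the channel is

$$Y_i=X_i+Z_i,\qquad i=1,\dots,n,$$

where the $Z_i$ are i.i.d. with density $p$ and independent of the input. The message and the secret key are independent and uniform on finite sets $\mathcal M$ and $\mathcal K$. The encoder is a deterministic function of both, and the decoder knows the key. There is no input constraint and no limit on $|\mathcal K|$. We call a code an *$(n,m,\Delta,\epsilon)$ code* if $\ln|\mathcal M|\ge m$, its average error probability is at most $\epsilon$, and

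$$D(P_{Y^n}\|P_{Z^n})\le\Delta .$$

Throughout, $\Delta>0$ and $\epsilon\in(0,1)$.

Let $A_n(\Delta,\epsilon)$ be the supremum of $m$, and $N(m,\Delta,\epsilon)$ the minimum of $n$, over such codes. The minimum is infinite if there is no code. Padding with zeros shows that every $n\ge N(m,\Delta,\epsilon)$ is feasible. The square-root constant is

$$L=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{n\Delta}}.$$

Define

$$\iota(z)=-\ln p(z),\qquad V(m)=\operatorname{Var}\big([\iota(Z)]_m\big).$$

Clipping is a contraction, so $V$ is nondecreasing. Its limit $V(\infty)$ is the varentropy, taken to be infinite if $\mathbb E[\iota(Z)^2]=\infty$. When $V(\infty)>0$, put

$$\rho_-(\Delta)=\lim_{\epsilon\downarrow0}\liminf_{m\to\infty}\frac{2\Delta V(m)\,N(m,\Delta,\epsilon)}{m^2},$$

and define $\rho_+(\Delta)$ in the same way with $\limsup$. The limit in $\epsilon$ matters, because the strong converse already fails for Gaussian noise [13].

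**Lemma 1.** *Let $U$ be a real random variable.*

1. *If $|U_m|\le|U|$ and $\|U_m\|_2\to\infty$, then $\mathbb E|U_m|=o(\|U_m\|_2)$. In particular, $\mathbb E[U^2]=\infty$ implies $\operatorname{Var}([U]_m)\sim\mathbb E\big[[U]_m^2\big]$.*
2. *If $\operatorname{Var}([U]_m)$ is slowly varying, then $m^2\,\mathbb P\{|U|>m\}=o(\operatorname{Var}([U]_m))$.*

*Proof.* For every $b>0$, the Cauchy–Schwarz inequality gives $\mathbb E|U_m|\le b+\|U_m\|_2\,\mathbb P\{|U|>b\}^{1/2}$. This proves 1). If $\mathbb E[U^2]<\infty$, then 2) holds by dominated convergence. Otherwise it follows from 1) and

$$3m^2\,\mathbb P\{|U|>2m\}\le\mathbb E\big[[U]_{2m}^2\big]-\mathbb E\big[[U]_m^2\big].\qquad\blacksquare$$

## III. A General Lower Bound on the Blocklength

**Theorem 1.** *Let $p$ be any probability density.*

1. *There is $c=c(\Delta,\epsilon)>0$ such that, for all large $m$, every $(n,m,\Delta,\epsilon)$ code satisfies $nV(m)\ge cm^2$.*
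2. *If $V$ is slowly varying, then $\rho_-(\Delta)\ge1$.*

*In particular, (1) holds for every density.*

The proof uses two lemmas. Given a code, write

$$d_i=\iota(Y_i)-\iota(Z_i).$$

These variables are almost surely finite, since $P_{Y^n}\ll P_{Z^n}$.

**Lemma 2.** *Every $(n,m,\Delta,\epsilon)$ code satisfies the following for all $s>0$.*

1. $\mathbb P\{\sum_i d_i\le m-s\}\le\epsilon+e^{-s}$.
2. $\mathbb P\{\sum_{i\in\mathcal I}d_i\le-s\}\le e^{-s}$ *for every fixed index set $\mathcal I$.*
3. $\mathbb P\{Y^n\in\mathcal E\}\le(\Delta+\ln2)/\ln(1/\mathbb P\{Z^n\in\mathcal E\})$ *for every measurable $\mathcal E$.*

*Proof.* Part 1) is the standard argument of [14], with $P_{Z^n}$ as the reference law. The likelihood ratio of the transmitted codeword against noise is $\exp(\sum_id_i)$. For a fixed key with decoding sets $\mathcal D_1,\mathcal D_2,\dots$, the probability that decoding succeeds and $\sum_id_i\le m-s$ is at most

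$$|\mathcal M|^{-1}\sum_l e^{m-s}P_{Z^n}(\mathcal D_l)\le e^{-s}.$$

Part 2) is Markov's inequality given $X^n$, because $\mathbb E[p(x+Z)/p(Z)]\le1$ for every $x$. Part 3) is data processing applied to the indicator of $\mathcal E$. $\blacksquare$

By part 3), a property that $Z^n$ has with probability tending to one also holds for $Y^n$ with probability tending to one.

**Lemma 3.** *Suppose that $D(P_{Y^n}\|P_{Z^n})\le\Delta$. Let the function $u$ satisfy $u\le b$, $\mathbb E[u(Z)]=0$, and $n\mathbb E[u(Z)^2]\le\Lambda$, where $b>0$. Suppose that, for some $r,\delta\in(0,1]$,*

$$\mathbb P\Big\{\sum_iu(Y_i)\ge\sum_iu(Z_i)+r\Big\}\ge1-\delta.$$

*Then, for every $\lambda>0$,*

$$\Delta\ge\lambda r-\Lambda\,\frac{e^{\lambda b}-1-\lambda b}{b^2}-\lambda(2+\sqrt\Lambda)\sqrt\delta-e^{-\lambda/\sqrt\delta}.\tag{2}$$

*Proof.* Let $A=\sum_iu(Z_i)$, $B=\sum_iu(Y_i)$, and $k=\delta^{-1/2}$. The Donsker–Varadhan inequality [15] gives

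$$\Delta\ge\lambda\,\mathbb E[\max\{B,-k\}]-\ln\mathbb E\big[e^{\lambda\max\{A,-k\}}\big].$$

Split the first expectation according to whether $B\ge A+r$. Since $\mathbb E[A]=0$ and $\mathbb E[A^2]\le\Lambda$, it is at least $r(1-\delta)-\sqrt{\Lambda\delta}-k\delta$.

Since $\mathbb E[e^{\lambda A}]\ge1$, the logarithm is at most $\ln\mathbb E[e^{\lambda A}]+e^{-\lambda k}$. Finally, Bennett's estimate [16],

$$e^{\lambda x}\le1+\lambda x+x^2\,\frac{e^{\lambda b}-1-\lambda b}{b^2},\qquad x\le b,$$

gives $\ln\mathbb E[e^{\lambda A}]\le\Lambda(e^{\lambda b}-1-\lambda b)/b^2$. $\blacksquare$

*Proof of Theorem 1.* For 1), put $\Lambda=nV(m)/m^2$. Take $m$ so large that $\mathbb P\{|\iota(Z)|\le m/2\}\ge1/2$. A variance is half the mean squared difference of two independent copies, so

$$V(m)\ge\tfrac18m^2\,\mathbb P\{|\iota(Z)|>m\}.$$

By the union bound and Chebyshev's inequality, $\sum_i\iota(Z_i)$ lies within $m/4$ of $n\mathbb E\big[[\iota(Z)]_m\big]$ except with probability at most $8\Lambda+16\Lambda$. If $\sum_i\iota(Y_i)$ lies in the same interval, then $\sum_id_i\le m/2$. Hence, when $24\Lambda<1$, Lemma 2 gives

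$$1-\epsilon-e^{-m/2}\le24\Lambda+\frac{\Delta+\ln2}{\ln(1/(24\Lambda))}.$$

This bounds $\Lambda$ away from zero.

For 2), take any $\Lambda$ with $\rho_-(\Delta)<2\Delta\Lambda$. For every $\epsilon$ there are codes with $m\to\infty$ and $n\le\Lambda m^2/V(m)$. Fix $\eta\in(0,1)$ and let

$$u(z)=\frac{[\iota(z)]_{\eta m}-\mathbb E\big[[\iota(Z)]_{\eta m}\big]}{m}.$$

Lemma 1 gives $n\mathbb P\{|\iota(Z)|>\eta m\}\to0$. So, with probability tending to one, no $\iota(Z_i)$ and no $\iota(Y_i)$ is clipped. By Lemma 2, part 1), we may apply Lemma 3 for large $m$ with $b=2\eta$, $r=1-\eta$, and $\delta=2\epsilon$.

Set $\lambda=1/\Lambda$ in (2), and let $\epsilon\downarrow0$ and then $\eta\downarrow0$. We obtain $2\Delta\Lambda\ge1$, which proves 2).

If $0<V(\infty)<\infty$, then $V$ is slowly varying, and 2) gives (1). If $V(\infty)=0$, then 1) shows that $A_n$ is bounded. If $V(\infty)=\infty$, then (1) is trivial. $\blacksquare$

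## IV. Tightness of the Lower Bound

In this section and the next, the noise is a Gaussian scale mixture:

$$Z=e^TG,\qquad p=\mathbb E[\phi_{e^{2T}}],\tag{3}$$

where $G\sim\mathcal N(0,1)$ is independent of the real random variable $T$. This class contains the Gaussian, Laplace, Student, and symmetric stable laws. The next theorem places no regularity condition on $T$.

**Theorem 2.** *Let the noise be given by (3).*

1. *If $\mathbb E[T^-]=\infty$, then every code with finite divergence has only all-zero codewords.*
2. *If $\mathbb E[T^-]<\infty$, then for every $\Delta$ and $\epsilon$,*
$$N(m,\Delta,\epsilon)=\Theta\big(m^2/V(m)\big).$$

*The conditions $0<L<\infty$, $V(\infty)<\infty$, and $\mathbb E[T^2]<\infty$ are equivalent. If they fail and $\mathbb E[T^-]<\infty$, then $L=\infty$.*

We first compare $\iota(Z)$ with $T$, and then describe the random codes.

**Lemma 4.** *Under (3), there is a random variable $R\ge0$ with $\mathbb P\{R>s\}\le4e^{-s}$ for $s\ge0$ such that*

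$$0\le\iota(Z)-\ln|Z|\le2\ln\big(1+\big|\ln|Z|\big|\big)+R.\tag{4}$$

*For each $\eta\in(0,1)$ there is $R_\eta$, with all moments finite, such that*

$$|\iota(Z)-T|\le\eta|T|+R_\eta.\tag{5}$$

*Hence $V(\infty)=\infty$ if and only if $\mathbb E[T^2]=\infty$. In that case,*

$$V(m)\sim\mathbb E\big[[T]_m^2\big],\qquad\big\|[\iota(Z)]_m-[T]_m\big\|_2=o\big(\sqrt{V(m)}\big).\tag{6}$$

*Proof.* The left inequality in (4) holds because $\phi_v(z)\le1/|z|$ for all $v$. The function $q(z)=|z|^{-1}(1+|\ln|z||)^{-2}$ has integral $4$. Taking $R=\max\{0,\ln(q(Z)/p(Z))\}$ gives the right inequality, and Markov's inequality gives the tail bound.

Since $\ln|Z|=T+\ln|G|$, (4) implies (5). Clipping $(1+\theta)T$ instead of $T$, with $|\theta|\le\eta$, changes the result by at most $\eta|[T]_m|$. Therefore

$$\big|[\iota(Z)]_m-[T]_m\big|\le\eta\big|[T]_m\big|+R_\eta.$$

As $\eta$ is arbitrary, (6) follows from Lemma 1. $\blacksquare$

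Our codes use a random *pattern* $\tau^n$, selected by the key. Given the pattern, the inputs are independent, and the law of $X_i$ depends only on $\tau_i$. Let $p_\tau$ be the output density given $\tau_i=\tau$, and define the conditional information density

$$W_i=\ln\frac{p(Z_i)}{p_{\tau_i}(Y_i)}.$$

**Lemma 5.** *For any noise density, suppose that such an input satisfies $I(X^n;Y^n)<\infty$, $D(P_{Y^n}\|P_{Z^n})<\Delta$, and*

$$\mathbb P\Big\{\sum_iW_i\le m+\sqrt m\Big\}+e^{-\sqrt m}<\epsilon.$$

*Then an $(n,m,\Delta,\epsilon)$ code exists.*

The proof is a standard random coding argument and is given in Appendix A.

Under (3), each position will be either *silent*, so that $X=W=0$, or carry a *pulse of level $t$*, meaning $X\sim\mathcal N(0,e^{2t})$. For a pulse, $p_t\le e^{-t}/\sqrt{2\pi}$, and so

$$W\ge t+\tfrac12\ln(2\pi)-\iota(Z).\tag{7}$$

In each code the levels will be bounded above. If $\mathbb E[T^-]<\infty$, revealing $T^n$ to the receiver then gives

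$$I(X^n;Y^n)\le\sum_i\tfrac12\,\mathbb E\big[\ln\big(1+\mathbb E[X_i^2]e^{-2T}\big)\big]<\infty.$$

We need one estimate for reliability and one for covertness. For $k\ge1$, let

$$\psi_k(x)=k(1-e^{-x/k})+e^{-x}-1.$$

This function is nonnegative on $\mathbb R$ and nondecreasing on $[0,\infty)$. When $p>0$ almost everywhere, $\mathbb E[e^{-W}]=1$, so $\mathbb E[e^{-W/k}]=1-\mathbb E[\psi_k(W)]/k$. For an i.i.d. pattern, the Chernoff bound therefore gives

$$\mathbb P\Big\{\sum_iW_i\le x\Big\}\le\exp\Big(\frac{x-n\mathbb E[\psi_k(W)]}{k}\Big).\tag{8}$$

For a density $q$, write $\|h\|_{(q)}^2=\int h^2/q$. Then $D(P_Y\|P_Z)\le\|p_Y-p\|_{(p)}^2$. By the Cauchy–Schwarz inequality, for any random index $U$,

$$\big\|\mathbb E[h_U]\big\|^2_{(\mathbb E[q_U])}\le\mathbb E\big[\|h_U\|^2_{(q_U)}\big].\tag{9}$$

A Gaussian integral gives, for all $s>0$,

$$\|\phi_{vs}\|^2_{(\phi_s)}=\chi(v),\qquad\chi(v)=\frac1{\sqrt{v(2-v)}},\quad0<v<2.\tag{10}$$

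*Proof of Theorem 2.* Suppose first that $\mathbb E[T^-]=\infty$. By (5), $\mathbb E[\iota(Z)^-]=\infty$. If a codeword has $x\ne0$ in position $i$, then $p_{Y_i}\ge c\,p(\cdot-x)$ for some $c>0$. On $|y-x|<|x|/2$ we have $p(y)\le2/|x|$. Writing $\ln^+=\max\{\ln,0\}$, we get

$$\int p_{Y_i}\ln^+\frac{p_{Y_i}}{p}\ge c\int_{|z|<|x|/2}p(z)\ln^+\frac{c|x|p(z)}2\,\mathrm dz.$$

The right side is infinite, because $\int p\ln^+p=\infty$ and $p$ is bounded away from the origin. This proves 1).

The lower bound in 2) is Theorem 1. We prove the upper bound in four steps.

*a) The pattern.* Let $S=T-1-E$, where $E$ is independent and exponential with rate $2$. The density $f$ and distribution function $F$ of $S$ are

$$f(t)=2\,\mathbb E\big[e^{-2(T-1-t)}\mathbf 1\{T>t+1\}\big],\qquad F(t)=\mathbb P\{T\le t+1\}+\tfrac12f(t).$$

Thus $F>0$ and $f\le2F$. Fix a clipping level $\ell$, and define

$$\mu(t)=\mathbb E\big[[S]_\ell\mid S\le t\big],\qquad g(t)=[t]_\ell-\mu(t)\ge0,\qquad\sigma^2=\operatorname{Var}([S]_\ell).$$

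Almost everywhere, $\mu'=gf/F$ and $(F\mu^2)'(t)=f(t)\big([t]_\ell^2-g(t)^2\big)$. Integrating the second identity gives

$$\mathbb E[g(S)^2]=\sigma^2,$$

which is a time-reversed form of the identity in [17]. Let

$$H(t)=\int_t^\infty\frac{gf}F=\mathbb E\big[[S]_\ell\big]-\mu(t)\le2\ell.$$

Since $H(S)=g(S)-\big([S]_\ell-\mathbb E[[S]_\ell]\big)$, we have $\|H(S)\|_2\le2\sigma$.

Choose $B<\infty$ with $\mathbb E[g(S)^2\mathbf 1\{S\le B\}]\ge\sigma^2/2$, and let $0<\gamma\le1/(2\ell)$. Independently in each position, send a pulse whose level has the sub-probability density

$$w(t)=\gamma\,\frac{g(t)f(t)}{F(t)}\,\mathbf 1\{t\le B\},$$

and stay silent with the remaining probability.

*b) Covertness.* Write $p_Y-p=h_1-h_2+h_3$, where

$$
\begin{aligned}
h_1&=\int w(t)\,\mathbb E\big[\mathbf 1\{T\le t+1\}\,\phi_{e^{2T}+e^{2t}}\big]\mathrm dt,\\
h_2&=\int w(t)\,\mathbb E\big[\mathbf 1\{T\le t+1\}\,\phi_{e^{2T}}\big]\mathrm dt,\\
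h_3&=\int w(t)\,\mathbb E\big[\mathbf 1\{T>t+1\}\,(\phi_{e^{2T}+e^{2t}}-\phi_{e^{2T}})\big]\mathrm dt.
\end{aligned}
$$

Put $\tilde p=\mathbb E[\phi_{e^{2S+2}}]$. Since $\phi_{e^{2T-2E}}\le e^E\phi_{e^{2T}}$ and $\mathbb E[e^E]=2$, we have $\tilde p\le2p$. After division by $F(t)$, the expectation in $h_1$ is a mixture, of total weight at most one, of the densities $\phi_{ve^{2t+2}}$ with $e^{-2}\le v\le1+e^{-2}$. On this range $\chi(v)\le2$. By (9) with $U=S$,

$$\|h_1\|_{(p)}^2\le2\|h_1\|_{(\tilde p)}^2\le4\gamma^2\sigma^2.$$

Next, $\int_{T-1}^\infty w\le\gamma H(S)$, so (9) with $U=T$ gives $\|h_2\|_{(p)}\le2\gamma\sigma$.

For $h_3$, note that $\|\phi_{(1+r)s}-\phi_s\|_{(\phi_s)}=\sqrt{\chi(1+r)-1}\le r$ when $0\le r\le e^{-2}$. Given $T$, the triangle inequality and $w\le2\gamma g$ bound the norm relative to $\phi_{e^{2T}}$ by

$$\int_{-\infty}^{T-1}2\gamma g(t)e^{2t-2T}\mathrm dt=\gamma e^{-2}\,\mathbb E[g(S)\mid T].$$

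Hence $\|h_3\|_{(p)}\le\gamma\sigma$ by (9). Adding the three bounds yields

$$D(P_{Y^n}\|P_{Z^n})\le25\,n\gamma^2\sigma^2.\tag{11}$$

*c) Finite varentropy.* Fix $\ell$ with $\sigma>0$, and fix $B$. Since $\psi_2(x)=(1-e^{-x/2})^2$, we have $\mathbb E[\psi_2(W)]=c_0\gamma$ for a constant $c_0$. This constant is positive, because a pulse is not independent of its output.

Take $n=\lceil200\sigma^2m^2/(c_0^2\Delta)\rceil$ and $\gamma=2m/(c_0n)$. Then (11) is at most $\Delta/2$, and (8) with $k=2$ and $x=m+\sqrt m$ tends to zero. Lemma 5 gives $N=O(m^2)$ with a constant that does not depend on $\epsilon$. Together with Theorem 1, this shows $0<L<\infty$.

*d) Infinite varentropy.* Take $\ell=m$, and build $S$ from the same $T$ as the noise sample $Z$. By (6),

$$\sigma^2\sim V(m)\to\infty,\qquad\big\|[\iota(Z)]_m-[S]_m\big\|_2=o(\sigma).$$

For $x\ge0$ we have $\psi_m(x)\ge\min\{x,2m\}/3-1$. By (7), a pulse of level $t$ therefore satisfies

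$$\psi_m(W)\ge\mathbf 1\{S\le t\}\Big(\frac{[t]_m-[\iota(Z)]_m}3-1\Big).$$

When $t<\iota(Z)$ this holds simply because $\psi_m\ge0$. Now replace $[\iota(Z)]_m$ by $[S]_m$, account for the difference, and integrate against $w$:

$$
\begin{aligned}
\mathbb E[\psi_m(W)]&\ge\frac13\int wFg-\gamma\,\mathbb E\Big[H(S)\Big(\tfrac13\big|[\iota(Z)]_m-[S]_m\big|+1\Big)\Big]\\
&\ge\frac{\gamma\sigma^2}6-\gamma\cdot o(\sigma^2)\ \ge\ \frac{\gamma\sigma^2}7
\end{aligned}
$$

for large $m$. Put $c_1=2+\ln(2/\epsilon)$ and

$$n=\Big\lceil\frac{1226\,c_1^2m^2}{\min\{\Delta,1\}\,\sigma^2}\Big\rceil,\qquad\gamma=\frac{7c_1m}{n\sigma^2}.$$

Then $2m\gamma\le1$, and (11) is less than $\Delta$. The bound (8) with $k=m$ and $x=m+\sqrt m$ is at most $\epsilon/2$. Lemma 5 gives $N=O(m^2/V(m))$. This is $o(m^2)$ for every $\epsilon$, so $L=\infty$. $\blacksquare$

## V. Exact Constants

For finite positive varentropy, equality in (1) corresponds to $n\sim m^2/(2\Delta V(\infty))$. We now show that this formula, including its constant, extends to heavy tails once $V(\infty)$ is replaced by $V(m)$.

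**Theorem 3.** *Let the noise be given by (3), with $\mathbb E[(T^-)^2]<\infty$ and $\mathbb E[T^2]=\infty$.*

1. *If $V$ is slowly varying, then $\rho_-(\Delta)=\rho_+(\Delta)=1$ for every $\Delta$.*
2. *If $\mathbb P\{T>t\}$ is regularly varying with index $-a$, where $0<a<2$, then*
$$\rho_-(\Delta)\ge1-\frac{2\Delta}3\quad\text{for every }\Delta,\qquad\lim_{\Delta\downarrow0}\rho_+(\Delta)=1.$$

The code for part 2) has a bounded number of pulses, and a pulse of level $t$ carries about $t$ nats. The levels must add up to $m$ with almost no excess, while their average histogram must have a prescribed shape. The next lemma makes this possible. It is a fractional perfect packing statement in the sense of [19], and Appendix B includes a short proof.

**Lemma 6.** *Let $c_1\ge\dots\ge c_{J-1}\ge0$ and $c_J>0$, and put $s=\sum_jjc_j/J$. There are nonnegative integer random variables $K_1,\dots,K_J$ with $\sum_jjK_j=J$ and $\mathbb E[K_j]=c_j/s$.*

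*Proof of Theorem 3, part 1).* By Theorem 1, it suffices to show $\rho_+\le1$. Choose $\ell\to\infty$ with $\ell=o(m)$ and $V(\ell)\sim V(m)$, and let $u(t)=t\,\mathbf 1\{0<t\le\ell\}$. Lemma 1 and (6) give

$$\mathbb E[u(T)^2]\sim V(m),\qquad\mathbb E[u(T)]=o\big(\sqrt{V(m)}\big).$$

Fix $\kappa\in(1/2,1)$ and $\eta>0$, and set

$$n=\Big\lceil\frac{(1+\eta)^3\chi(\kappa)m^2}{2\Delta V(m)}\Big\rceil,\qquad\gamma=\frac{(1+\eta)m}{nV(m)}.$$

Note that $m^2/V(m)\to\infty$ and $\gamma\ell\to0$. In each position, draw an independent copy $T'$ of $T$. With probability $\gamma u(T')$, send a pulse of variance $\kappa e^{2T'}$. Then

$$p_Y-p=\gamma\,\mathbb E\big[u(T')\phi_{e^{2T}+\kappa e^{2T'}}\big]-\gamma\,\mathbb E[u(T)]\,p.$$

Split the first term according to whether $T\le T'$. On $T\le T'$, apply (9) with reference density $\phi_{e^{2T'}}$. The squared norm of this part is at most

$$\gamma^2\,\mathbb E\big[u(T')^2\,\mathbf 1\{T\le T'\}\,\chi(\kappa+e^{2T-2T'})\big]=(\chi(\kappa)+o(1))\,\gamma^2V(m).$$

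Indeed, given $T'=t$, the expectation of the last two factors is bounded and tends to $\chi(\kappa)$ as $t\to\infty$. Also, any fixed range of $T'$ contributes $O(1)$ to $\mathbb E[u(T')^2]$.

On $T>T'$, use the reference density $\phi_{e^{2T}}$ and the triangle inequality. The norm of this part is at most $\gamma\,\mathbb E[u(T)]\sqrt{\chi(1+\kappa)}$. The last term has norm $\gamma\,\mathbb E[u(T)]$. Both are $o(\gamma\sqrt{V(m)})$.

Since $p_Y/p\ge1-\gamma\ell$, Taylor's formula for $x\ln x$ gives

$$nD(P_Y\|P_Z)\le\frac{n\|p_Y-p\|^2_{(p)}}{2(1-\gamma\ell)}\le\frac{\Delta+o(1)}{1+\eta}.$$

For reliability, (7) gives $W\ge T'-\iota(Z)$ at a pulse. Take $k=\sqrt{\ell m}$, and fix $b>0$. For $x\ge0$ we have $\psi_k(x)\ge x-x^2/(2k)-1$. Hence, at a pulse with $\iota(Z)\le b$,

$$\psi_k(W)\ge(1-\ell/k)\,T'-b-1.$$

Elsewhere $\psi_k(W)\ge0$. Averaging and then letting $b$ grow gives $\mathbb E[\psi_k(W)]\ge(1-o(1))\gamma V(m)$. Since $m/k\to\infty$, the bound (8) at $x=m+\sqrt m$ tends to zero.

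Lemma 5 yields $\rho_+\le(1+\eta)^3\chi(\kappa)$. Let $\eta\downarrow0$ and $\kappa\uparrow1$. $\blacksquare$

*Proof of Theorem 3, part 2).* By (6) and Karamata's theorem [20],

$$V(m)\sim\int_0^m2t\,\mathbb P\{T>t\}\,\mathrm dt\sim\frac{2}{2-a}\,m^2\,\mathbb P\{T>m\}.\tag{12}$$

*a) Converse.* Take $\Lambda$ with $\rho_-(\Delta)<2\Delta\Lambda$. For each $\epsilon$, consider codes with $m\to\infty$ and $n\le\Lambda m^2/V(m)$. Clipping can no longer be ignored, so we show that the code must also shift the clipped statistic by about $m$. We claim that the following hold with probability tending to one.

- (i) For both $z^n=Z^n$ and $z^n=Y^n$, we have $0\le\iota(z_i)-\ln|z_i|\le m^{1/3}$ for all $i$, and at most $\ln m$ of the $|z_i|$ exceed $e^{m/2}$.
- (ii) Every $d_i$ is at least $-\sqrt m$, and $\sum_{i\notin\mathcal I}d_i\ge-\sqrt m$ for every $\mathcal I$ with $|\mathcal I|\le2\ln m$.
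- (iii) We have $\iota(Z_i)\le\sqrt m$ whenever $|X_i|\ge2e^{m/2}$.

For $Z^n$, the first assertion of (i) follows from (4) and a union bound, since $n\le m^2$ and $\mathbb E\big[|\ln|Z||^{a/2}\big]<\infty$. The second holds because (12) makes the expected count $O(1)$. Lemma 2, part 3), transfers both to $Y^n$. Property (ii) follows from Lemma 2, part 2), and a union bound over $e^{O(\ln^2m)}$ sets.

For (iii), condition on $X^n$. Suppose that more than $2\ln m$ inputs satisfy $|X_i|\ge2e^{m/2}$. By Markov's inequality, more than half of them give $|Y_i|>e^{m/2}$, with probability at least $1-2\mathbb P\{|Z|\ge e^{m/2}\}$. This violates (i). So, with probability tending to one, there are at most $2\ln m$ such inputs. Now (iii) follows from $(\ln m)\,\mathbb P\{\iota(Z)>\sqrt m\}\to0$.

Assume (i)–(iii) and $\sum_id_i>m-\sqrt m$. Together these have probability at least $1-\epsilon-o(1)$. Put

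$$d_i'=\min\{\iota(Y_i),m\}-\min\{\iota(Z_i),m\},$$

and let $\mathcal I$ be the set of $i$ with $\max\{\iota(Y_i),\iota(Z_i)\}>m$. Then $|\mathcal I|\le2\ln m$, $d_i'=d_i$ outside $\mathcal I$, and $d_i'\ge-\sqrt m$ for all $i$. There are two cases.

- If $d_i\le\sqrt m$ for all $i\in\mathcal I$, then $\sum_id_i'\ge\sum_id_i-4\sqrt m\ln m$.
- If $d_i>\sqrt m$ for some $i\in\mathcal I$, then $\iota(Y_i)>m$. By (i), $|Y_i|\ge2|Z_i|$, and so $|X_i|\ge|Y_i|/2\ge2e^{m/2}$. By (iii), $d_i'\ge m-\sqrt m$. By (ii), the other terms add up to at least $-(1+2\ln m)\sqrt m$.

In both cases $\sum_id_i'\ge m-o(m)$.

Apply Lemma 3 to the centered version $u$ of $\min\{\iota,m\}/m$. By (4), $\iota(Z)^-$ is square integrable, so $u\le1+o(1)$ and $n\mathbb E[u(Z)^2]\le\Lambda+o(1)$. Letting $m\to\infty$ and then $\epsilon\downarrow0$ in (2) gives, for $0<\lambda<3$,

$$\Delta\ge\lambda-\Lambda(e^\lambda-1-\lambda)\ge\lambda-\frac{\Lambda\lambda^2}{2(1-\lambda/3)}.$$

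The choice $\lambda=1/(\Lambda+1/3)$ yields $2\Delta\Lambda\ge1-2\Delta/3$, as required.

*b) The pattern and its reliability.* Fix $\Lambda>0$. Let $n=\lceil\Lambda m^2/V(m)\rceil$ and $\bar m=m+2\sqrt m$. On $(0,\infty)$, define

$$\nu(\mathrm dx)=\tfrac12a(2-a)x^{-a-1}\mathrm dx,\qquad\text{so that}\quad\int\min\{x,1\}^2\,\nu(\mathrm dx)=1.$$

Fix an integer $J\ge2$. Let $\mathcal B_j=(j/J,(j+1)/J]$ for $1\le j<J$, and let $\mathcal B_J=(1,J]$. Set

$$\nu_j=\nu(\mathcal B_j),\qquad c_j=\int_{\mathcal B_j}\min\{x,1\}\,\nu(\mathrm dx),\qquad\pi_j=\mathbb P\{T\in\bar m\mathcal B_j\}.$$

By (12), $n\pi_j\to\Lambda\nu_j$. Since $x^{-a}$ decreases, the $c_j$ satisfy the hypothesis of Lemma 6. The Cauchy–Schwarz inequality and dominated convergence give

$$\sum_j\frac{c_j^2}{\nu_j}\le1,\qquad s=\sum_j\frac{jc_j}J\to1\quad\text{as }J\to\infty.\tag{13}$$

Draw $K=(K_1,\dots,K_J)$ from Lemma 6. Send $K_j$ pulses of type $j$ for each $j$, at distinct positions chosen uniformly at random. The levels are drawn independently, and a level of type $j$ has the law of $T$ given $T\in\bar m\mathcal B_j$.

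There are at most $J$ pulses, and their levels add up to at least $\bar m$. By (7),

$$\mathbb P\Big\{\sum_iW_i\le m+\sqrt m\Big\}\le J\,\mathbb P\{\iota(Z)\ge\sqrt m/J\}\to0.$$

*c) Covertness.* Let $\tau_i$ be the level in position $i$, with $\tau_i=-\infty$ for silence, and let $T_i^*=\max\{T_i,\tau_i\}$. Given $(T^n,\tau^n)$, the outputs are independent centered Gaussians with variances $(1+r_i)e^{2T_i^*}$, where $r_i=e^{-2|T_i-\tau_i|}$. Also, $D(\mathcal N(0,1+r)\|\mathcal N(0,1))\le r^2/4$. Data processing, the chain rule, and convexity give

$$D(P_{Y^n}\|P_{Z^n})\le D(P_{T^{*n}}\|P_{T^n})+\frac14\,\mathbb E\Big[\sum_ir_i^2\Big].\tag{14}$$

The last term tends to zero, since there are at most $J$ pulses and their levels exceed $\bar m/J$.

At a pulse of type $j$ with level $\tau$, the law of $T^*$ has the following density relative to that of $T$:

$$R_j(t)=\frac{\mathbf 1\{t\in\bar m\mathcal B_j\}\,\mathbb P\{T\le t\}}{\pi_j}+\mathbb P\{\tau<t\}.\tag{15}$$

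Uniformly in $t$,

$$\frac{R_j(t)}n=\frac{\mathbf 1\{t\in\bar m\mathcal B_j\}}{\Lambda\nu_j}+o(1)\,\mathbf 1\{t>\bar m/J\}.$$

Let $C_j$ count the $T_i$ in $\bar m\mathcal B_j$, and let $C_0$ count those above $\bar m/J$. Average the product of the factors $R_j$ over the pulse positions and over $K$. The likelihood ratio in (14), evaluated at $T^n$, is then $\Phi+o(1)(1+C_0)^J$, where

$$\Phi=\mathbb E_K\Bigg[\prod_{j=1}^J\ \prod_{l=0}^{K_j-1}\frac{C_j-l}{\Lambda\nu_j}\Bigg].$$

The counts $C_1,\dots,C_J$ converge in law to independent Poisson variables with means $\Lambda\nu_j$. Every moment of $C_0$ stays bounded, which gives uniform integrability. Hence the right side of (14) tends to $\mathbb E[\Phi\ln\Phi]$, computed with these Poisson variables. For them, $\mathbb E[\Phi]=1$.

Now let $\Lambda\to\infty$ with $J$ fixed, and put $\zeta_j=C_j/(\Lambda\nu_j)-1$. For each $q\geq 1$, $\|\zeta_j\|_q=O(\Lambda^{-1/2})$. Expanding the products gives

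$$\Big\|\Phi-1-\sum_j\mathbb E[K_j]\,\zeta_j\Big\|_3=O(1/\Lambda).$$

For $x\ge0$ we have $x\ln x\le(x-1)+\frac12(x-1)^2+\frac12|x-1|^3$. By (13),

$$\mathbb E[\Phi\ln\Phi]\le\frac1{2\Lambda s^2}\sum_j\frac{c_j^2}{\nu_j}+O(\Lambda^{-3/2})\le\frac1{2\Lambda s^2}+O(\Lambda^{-3/2}).$$

Given $\eta>0$, choose $J$ with $s^{-2}<1+\eta/2$, and put $\Lambda=(1+\eta)/(2\Delta)$. For all small $\Delta$, the last bound is less than $\Delta$. Lemma 5 then gives $\rho_+(\Delta)\le1+\eta$. Together with the converse, this proves 2). $\blacksquare$

*Remark 1.* The limit $\Delta\downarrow0$ cannot be removed from part 2). Use the same construction with a single pulse, $K_J=1$. Then $\mathbb E[\Phi\ln\Phi]\le\ln\mathbb E[\Phi^2]=\ln(1+1/(\Lambda\nu_J))$. Letting $J\to\infty$ gives

$$\rho_+(\Delta)\le\frac{4\Delta}{(2-a)(e^\Delta-1)},$$

which is less than one for large $\Delta$.

## VI. Examples

### A. Log-Pareto scale

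Let $\mathbb P\{T>t\}=t^{-a}$ for $t\ge1$, where $a>0$. The density (3) is bounded, smooth, positive, symmetric, and unimodal. By (4), $\int p^\zeta\ge\mathbb E|Z|^{1-\zeta}=\infty$ for every $\zeta\in(0,1)$, so [12] does not apply.

For $a>2$, the varentropy is finite, $L$ is positive, and (1) holds.

For $a=2$, we have $V(m)\sim2\ln m$. Theorem 3 gives, for every $\Delta$,

$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{n\ln n}}=\sqrt{2\Delta}.$$

For $a<2$, we have $V(m)\sim2m^{2-a}/(2-a)$. Thus $A_n(\Delta,\epsilon)=\Theta(n^{1/a})$ for all $\Delta$ and $\epsilon$, and

$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{n^{1/a}}\sim\Big(\frac{4\Delta}{2-a}\Big)^{1/a}\qquad\text{as }\Delta\downarrow0.$$

Both formulas also hold with $\limsup$. For $a=1$, the covert capacity is positive for every $\Delta$, and equals $(4+o(1))\Delta$ nats per channel use as $\Delta\downarrow0$.

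*Remark 2.* Take $a>2$. With probability $\theta$, send a pulse whose level has the law of $T$ given $T>t$. The argument for (14) and (15), together with convexity, gives $D(P_Y\|P_Z)\le\theta\big(\ln(1+t^a)+1/4\big)$. By (7), $I(X;Y)\ge\theta(t-\mathbb E[\iota(Z)])$. Letting $t\to\infty$ shows that the mutual information is unbounded under every positive divergence constraint. The single-letter bound used in [12] is therefore infinite here, although the square-root law holds.

### B. Sub-Gaussian noise

Large amplitudes are not needed to exceed $\sqrt n$. Let $\mathbb P\{T<-t\}=t^{-a}$ for $t\ge1$. Then $|Z|\le|G|$, and $p$ is unbounded at the origin. Theorem 2 gives

$$A_n(\Delta,\epsilon)=\begin{cases}\Theta(\sqrt n),&a>2,\\ \Theta(\sqrt{n\ln n}),&a=2,\\ \Theta(n^{1/a}),&1<a<2,\\ O(1),&0<a\le1.\end{cases}$$

Here $S<0$, so every pulse in the random code has variance less than one.

### C. Noise with polynomially smaller throughput

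Outside the class (3), the lower bound of Theorem 1 can be loose by a power of $m$. Fix $\beta\in(0,1/2)$, let $\mathcal B=\bigcup_{k\ge1}\{z:k^2\le|z|\le k^2+1\}$, and define

$$p(z)=\begin{cases}c\,e^{-\beta|z|},&z\in\mathcal B,\\ c\,e^{-|z|},&z\notin\mathcal B,\end{cases}\tag{16}$$

where $c$ normalizes $p$. This density is bounded and everywhere positive. Since it decays exponentially and $|\ln p(z)|\le|\ln c|+|z|$, it meets the three integrability conditions of [12]. These require $\int p(\ln p)^4$, $\int p^\zeta$, and $\int p^\zeta(\ln p)^4$ to be finite for some $\zeta\in(0,1)$.

**Proposition 1.** *For the density (16) and all $\Delta$ and $\epsilon$, we have $A_n(\Delta,\epsilon)=n^{\beta+o(1)}$ as $n\to\infty$.*

The proof is in Appendix C. Combined with Section VI-A, it shows that every $\beta>0$ equals $\lim_n\ln A_n/\ln n$ for some bounded, everywhere positive noise density.

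## VII. Concluding Remarks

The varentropy bound of [12] holds for every density. Among Gaussian scale mixtures, finite varentropy is exactly the condition for the square-root law. Beyond that condition, and whenever covert communication is possible, the order of the blocklength is given by the same formula with the log-density clipped at the message length.

The noises that exceed $\sqrt n$ are necessarily extreme, and we do not propose them as physical models. A bounded density with a finite moment of some positive order has finite varentropy, as comparison with the Cauchy density shows by the argument of Lemma 4. Theorem 1 then limits it to $O(\sqrt n)$ nats.

Two questions remain open here. In Theorem 3, part 2), we have not found the constant at a fixed $\Delta$. Also, our keys are finite, but we have not bounded their length.

## Appendix A: Proof of Lemma 5

Let $\mathsf C$ consist of a random pattern and $\lceil e^m\rceil$ codewords drawn independently given that pattern. Decode to the unique codeword whose conditional information density exceeds $m+\sqrt m$. A wrong codeword passes this test with probability at most $e^{-m-\sqrt m}$. The expected error probability is therefore less than $\epsilon$.

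Draw $k$ independent copies of $\mathsf C$, one for each key value. Let $Q_k$ be the resulting output law, and let $Q=P_{Y^n}$ be its mean. Then

$$\mathbb E[D(Q_k\|P_{Z^n})]=D(Q\|P_{Z^n})+\mathbb E[D(Q_k\|Q)].$$

Let $U$ be the information density of $(\mathsf C,Y^n)$. As in [21], Jensen's inequality over the $k-1$ unused copies gives

$$\mathbb E[D(Q_k\|Q)]\le\mathbb E\big[\ln(1+e^U/k)\big].$$

The variable $U$ is integrable, since $I(\mathsf C;Y^n)\le I(X^n;Y^n)<\infty$. By dominated convergence, the right side tends to zero as $k\to\infty$.

By Markov's inequality, $\mathbb P\{D(Q_k\|P_{Z^n})\le\Delta\}$ is bounded away from zero for large $k$. By the law of large numbers, the error probability averaged over the key is at most $\epsilon$ with probability tending to one. Some realization has both properties. $\blacksquare$

## Appendix B: Proof of Lemma 6

Call a vector *$J$-packable* if it is a nonnegative combination of the multiplicity vectors of integer partitions of $J$. Let $e_b$ be the indicator vector of $\{1,\dots,b\}$. We show by induction on $b+J$ that $e_b$ is $J$-packable for $0\le b\le J$. The case $b=0$ is trivial, so let $b\ge1$.

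- If $J=b$, add up the partitions $\{j,b-j\}$ for $0\le j\le b$, omitting zero parts. The sum is $2e_b$.
- If $b<J\le2b$, add up the partitions $\{j,J-j\}$ for $J-b\le j\le b$. The sum is $2(e_b-e_{J-b-1})$, and $e_{J-b-1}$ is $J$-packable by induction.
- If $J>2b$, induction gives a random partition of $b$ and a random partition of $J-b$, each with mean multiplicity vector a positive multiple of $e_b$. Their union is a random partition of $J$ with the same property.

The vector $(c_j)$ is a nonnegative combination of $e_1,\dots,e_{J-1}$ and the one-part partition $\{J\}$, so it is $J$-packable. Each partition has total size $J$, so the weights of the partitions add up to $s$. Dividing them by $s$ gives the law of $K$. $\blacksquare$

## Appendix C: Proof of Proposition 1

Limits in this appendix are taken as $n\to\infty$.

*a) Achievability.* Make each position active with probability $\theta$, and send a uniform $\pm1$ in the active positions. Then $p_Y/p=1+\theta(R-1)$, where

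$$R(z)=\frac{p(z-1)+p(z+1)}{2p(z)}.$$

Fix $s$ with $1<s<1/(1-\beta)$, so that $s<2$. Then $\mathbb E[R(Z)^s]$ is at most a constant times $\int e^{-(1-s(1-\beta))|z|}\mathrm dz$, which is finite. For $u\ge-1$ we have $(1+u)\ln(1+u)-u\le C_s|u|^s$. Hence $D(P_Y\|P_Z)=O(\theta^s)$, and covertness holds when $\theta$ is a small multiple of $n^{-1/s}$.

As in Section IV, $\mathbb E[\psi_2(W)]=c_0\theta$ with $c_0>0$. The input alphabet is finite, so (8) and Lemma 5 give codes with $m=c_0n\theta/2$, which has order $n^{1-1/s}$. This exponent tends to $\beta$ as $s\uparrow1/(1-\beta)$.

*b) Converse.* Let $k=\lceil\sqrt{\ln n}\rceil+1$ and $\mathcal E=\{y\notin\mathcal B:|y|\ge k^2\}$. Then $n\mathbb P\{Z\in\mathcal E\}\le2cne^{-k^2}\to0$. By Lemma 2, the probability that some $Y_i$ lies in $\mathcal E$ also tends to zero.

For $x>0$, we claim that one of the intervals

$$x+[k^2,k^2+1],\qquad x+[(k+1)^2,(k+1)^2+1]$$

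has length at least $\min\{x,1\}/2$ outside $\mathcal B$. If $x\le2k$, the first one does. If $x>2k$ and the claim fails, there are integers $l'>l>k$ with

$$|x+k^2-l^2|<\tfrac12,\qquad|x+(k+1)^2-l'^2|<\tfrac12.$$

These give $l'^2-l^2<2k+2$, contradicting $l'^2-l^2\ge2k+3$.

By symmetry, it follows that for all real $x$,

$$\mathbb P\{x+Z\in\mathcal E\}\ge\delta_n\min\{|x|,1\},\qquad\delta_n=\tfrac c2e^{-\beta((k+1)^2+1)}=n^{-\beta+o(1)}.$$

Let $\Sigma=\sum_i\min\{|X_i|,1\}$. Given $X^n$, the probability that no output lies in $\mathcal E$ is at most $e^{-\delta_n\Sigma}$. Hence $\mathbb P\{\Sigma>1/\delta_n\}\to0$.

With probability tending to one, all $|Z_i|$ and $|Y_i|$ are at most $b_n=(2/\beta)\ln n$. In that event $|X_i|\le2b_n$, and (16) gives

$$d_i\le2b_n\min\{|X_i|,1\}+b_n\mathbf 1\{Z_i\in\mathcal B,\ Y_i\notin\mathcal B\}.$$

A shift by $x$ moves a length of at most $\min\{|x|,1\}$ out of each component of $\mathcal B$. Since $\sum_le^{-\beta l^2}<\infty$, the indicators have a total conditional mean of $O(\Sigma)$ given $X^n$. By Markov's inequality, $\sum_id_i\le b_n^2/\delta_n$ with probability tending to one. Lemma 2, part 1), now gives

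$$A_n(\Delta,\epsilon)\le b_n^2/\delta_n+O(1)=n^{\beta+o(1)}.\qquad\blacksquare$$
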